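# DUALITY AND DENOMINATORS IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic program with inequality constraints and non-negative variables is considered together with Dorn's dual. The matrices are fixed and integral, while the right-hand side and the linear term range over all integer vectors. It is proved that the denominators of the solutions limit the rank of the quadratic form on each indecomposable block, whatever the number of variables. This rank is at most one for integer solutions, at most two for dyadic solutions, and bounded in terms of $h$ if only $h$ primes occur. The programs with integer or dyadic solutions are described explicitly, and the families with a common denominator are characterized. An application is made to electrical networks.

**1. Introduction.** Dorn [1] deduced the duality theorem of convex quadratic programming from that of linear programming. The linear theorem has an arithmetic supplement: when the matrix is totally unimodular, both problems have integer solutions for all integer data for which they are solvable [2]. There are parallel theories for a fixed denominator [3] and for powers of two [4], and all of them cover indecomposable programs of any size. The question taken up here is how large a quadratic term such a program can carry while its denominators remain under control.

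The closest earlier work is that of Chandrasekaran, Kabadi and Sridhar [5] and of Cunningham and Geelen [6]. They relate integer solutions of linear complementarity problems, which include the optimality conditions of a quadratic program, to the requirement that all principal minors be $0$ or $\pm1$. Total dual integrality [7] has been extended to complementarity problems in [8] and to linear objectives over convex sets in [9]. No bound on the rank in terms of the denominators seems to have been given.

Such bounds are proved in Sec. 5. They show that, apart from the denominators of the linear constraints and the curvature along single directions, rank is the only obstacle to a common denominator. Sec. 6 settles the integer and dyadic cases; in the integer case it replaces the determinantal criterion by an explicit form which can be tested in polynomial time. The exact growth of the least denominator with the rank is left open.

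The shortening of a path by pivoting in Lemma 3 is a standard device of matroid theory [10]. The use of unit equations to force many prime factors is an idea found in [11].

**2. Notation.** Vectors are columns, a prime indicates transposition, and $e_k$ is the $k$th unit vector. The principal submatrix of $G$ on an index set $S$ is $G_S$. The graph of a symmetric matrix $G$ joins distinct $j,k$ when $G_{jk}\neq0$, and $G$ is *irreducible* if this graph is connected. If $j\notin S$ and $G_{S\cup j}$ is positive definite, put

$$s(j|S)=\frac{\det G_{S\cup j}}{\det G_S}=\frac{1}{(G_{S\cup j}^{-1})_{jj}} .$$

This is the minimum of $\xi'G\xi$ over vectors supported on $S\cup j$ with $\xi_j=1$, so it does not increase when $S$ is enlarged.

The number of positive divisors of $k$ is $\tau(k)$. A rational number is *dyadic* if its denominator is a power of two. For a subring $R$ of the rationals, a matrix is *$R$-unimodular* if each of its square subdeterminants is zero or a unit of $R$. For $R=\mathbb Z$ this is total unimodularity.

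**3. Denominators in linear programming.** Let $A$ be an $m\times n$ integer matrix, and consider the constraints

$$Ax\ge b,\qquad x\ge0. \tag{3.1}$$

Their *rows* are $a_1',\dots,a_{m+n}'$, namely those of $A$ followed by those of the identity. A *basis* $B$ is a set of $n$ indices whose rows are independent. Its *directions* are the vectors $d_j$ defined by

$$a_i'd_j=\delta_{ij}\qquad(i,j\in B).$$

Let $\kappa$ be the least common denominator of all directions of all bases. The square subdeterminants of $A$ are, up to sign, determinants of $n$ rows $a_i'$. Hence $A$ is $R$-unimodular exactly when all directions have their components in $R$.

The theorem of Hoffman and Kruskal [2] states that all vertices of (3.1) are integral for every integer $b$ if and only if $A$ is totally unimodular, that is, $\kappa=1$.

**4. A class of quadratic programs.** Let $C$ be a symmetric, positive semi-definite, $n\times n$ integer matrix. Problem I is

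$$\text{Minimize: } f(x)=\tfrac12x'Cx+p'x\quad\text{subject to (3.1)},$$

and its dual, Problem II, is

$$\text{Maximize: } -\tfrac12u'Cu+b'v\quad\text{subject to } A'v-Cu\le p,\ v\ge0 .$$

The following facts are contained in [1] and the Kuhn–Tucker conditions. If one problem has a solution, so has the other; the optimal values then agree, and any two solutions satisfy $Cu=Cx$. A feasible $x$ solves Problem I exactly when $Cx+p=\sum\mu_ia_i$ with $\mu\ge0$ supported on the rows tight at $x$. In that case $u=x$, $v=(\mu_1,\dots,\mu_m)'$ solves Problem II.

Data $(b,p)$ will be called *admissible* if they are integral and the problems have solutions. Twice the optimal value is

$$\gamma(b,p)=x'Cx+2p'x=2b'v-u'Cu=p'x+b'v. \tag{4.1}$$

Join variables $j$ and $k$ when $C_{jk}\ne0$, and join row $i$ of $A$ to variable $j$ when $A_{ij}\neq0$. The components of this graph are the *blocks* of the program, and both problems separate into one problem for each block. Define

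$$r=\text{the largest rank of }C\text{ on a block},\qquad \sigma=\max\, d'Cd,$$

the maximum being taken over all directions of all bases. With each basis is associated the matrix $G$ with entries $G_{jk}=d_j'Cd_k$.

Four lemmas are required.

**Lemma 1.** *For admissible data, Problem I has a solution*

$$x=x_0-DG_S^{-1}D'(Cx_0+p). \tag{4.2}$$

*Here $S$ is a possibly empty subset of a basis $B$, $G_S$ is positive definite, $D$ has the columns $d_j$ $(j\in S)$, and $x_0$ is an integer combination of the directions of $B$. Problem II has a solution $(x,v)$ in which each $v_i$ is zero or equals $d'(Cx+p)$ for a direction $d$ of some basis.*

*Proof.* The solution set is closed, convex and contained in the orthant, so it has an extreme point $x$. Extend a maximal independent set $I$ of tight rows to a basis $B$, and put $S=B\setminus I$.

If $d$ is in the range of $D$, then $x\pm\epsilon d$ is feasible for small $\epsilon$. Hence $D'(Cx+p)=0$. If also $d'Cd=0$, both points are optimal, and so $d=0$. Thus $G_S=D'CD$ is positive definite. Now $x=x_0+D\xi$ with $x_0=\sum_{i\in I}(a_i'x)d_i$, and solving $D'(Cx+p)=0$ for $\xi$ gives (4.2).

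By Carathéodory's theorem, $\mu$ may be taken to be supported on independent rows. If these are extended to a basis, then $\mu_i=d_i'(Cx+p)$ on that basis. ∎

**Lemma 2.** *Let $B$ be a basis. If $G_{S\cup j}$ is positive definite, each of $s(j|S)$ and $-1/s(j|S)$ is congruent modulo $1$ to a value of $\gamma$ at admissible data. Each component of $2d_j$, for any $j\in B$, is congruent to a difference of two such values.*

*Proof.* Suppose that $p$ is integral and that $x^*$ minimizes $f$ subject only to equations $a_i'x=\beta_i$ $(i\in I)$, with integers $\beta_i$. It will be shown that $2f(x^*)$ is congruent to a value of $\gamma$.

Write $Cx^*+p=\sum_I\mu_ia_i$. Choose integers $\lambda_i\ge-\mu_i$ for $i\in I$, and integers $\beta_i\le a_i'x^*$ for $i\notin I$. Then $x^*$ minimizes

$$\tilde f(x)=f(x)+\sum_I\lambda_ia_i'x$$

subject to $a_i'x\ge\beta_i$ for all $i$. The last $n$ constraints read $x\ge l$ with $l$ integral. The substitution $x=l+y$ therefore produces Problem I with admissible data, and

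$$\gamma=2f(x^*)+2\sum_I\lambda_i\beta_i-2\tilde f(l)\equiv 2f(x^*)\pmod 1 .$$

This is applied three times, with every unspecified $\beta_i$ $(i\in I)$ equal to zero.

- For $I=B\setminus S$, $\beta_j=1$ and $p=0$, the minimum of $2f$ is $s(j|S)$.
- For $I=B\setminus(S\cup j)$ and $p=a_j$, it is $-1/s(j|S)$.
- For $I=B$ and $\beta_j=1$, the minima for $p=e_k$ and $p=0$ differ by $2e_k'd_j$. ∎

The matrix $C$ may be diagonal even when there is only one block. The next lemma transfers all of the coupling into the quadratic form. Its proof does not use integrality.

**Lemma 3.** *If $r\ge1$, there is a basis whose matrix $G$ has an irreducible, positive definite principal submatrix of order $r$.*

*Proof.* The bases of the program are the unions of bases of its blocks, so a single block may be assumed.

For a basis $B$, form a graph $\Gamma(B)$ on all $m+n$ indices. Join $j,k\in B$ when $G_{jk}\ne0$, and join $i\notin B$ to $j\in B$ when $a_i'd_j\ne0$. A set $E$ is a union of components exactly when there is a $C$-orthogonal decomposition $\mathbb R^n=U\oplus V$ such that the rows in $E$ vanish on $V$ and the other rows vanish on $U$. Indeed, given a union of components $E$, let $U$ and $V$ be spanned by the directions of $B\cap E$ and $B\setminus E$. Conversely, given the decomposition and $j\in B\cap E$, the $V$-part of $d_j$ is annihilated by every row of $B$, so $d_j\in U$. Likewise the other directions lie in $V$, and no edge leaves $E$.

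This criterion does not involve $B$. The basis of identity rows gives the graph of the block, so every $\Gamma(B)$ is connected.

Call $j\in B$ *flat* if $Cd_j=0$. Choose $B$ and a set $J\subseteq B$ of non-flat indices so that $G_J$ is irreducible and $|J|$ is as large as possible. Suppose that some non-flat index lies outside $J$. By maximality no such index is joined to $J$. A shortest path from $J$ to such an index therefore has the form

$$j_0,\ i_1,\ j_1,\ \dots,\ i_t,\ j_t\qquad(t\ge1),$$

where $i_1,\dots,i_t\notin B$ and $j_1,\dots,j_{t-1}$ are flat. Among the maximal pairs $(B,J)$ having such a path, take one with least $t$.

Exchange $j_1$ for $i_1$. With $\alpha=a_{i_1}'d_{j_1}$ and $\theta_j=a_{i_1}'d_j/\alpha$, the new directions are

$$d^*_{i_1}=d_{j_1}/\alpha,\qquad d_j^*=d_j-\theta_jd_{j_1}.$$

If $t>1$, then $j_1$ is flat and $G$ is unchanged. Since the path has no chords, $d_{j_2},\dots,d_{j_t}$ are unchanged and $a_{i_2}'d^*_{j_0}=-\theta_{j_0}a_{i_2}'d_{j_1}\ne0$. Thus $j_0,i_2,j_2,\dots,j_t$ is a shorter path, which is impossible.

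If $t=1$, put $g=G_{j_1j_1}>0$. For $j,k\in J$,

$$G^*_{jk}=G_{jk}+\theta_j\theta_kg,\qquad G^*_{ji_1}=-\theta_jg/\alpha .$$

An edge within $J$ can be lost only if both of its ends become joined to $i_1$. Moreover $j_0$ is joined to $i_1$, and none of these indices is flat. Hence $J\cup i_1$ contradicts maximality.

It follows that $J$ contains every non-flat index, and $G_J$ has rank $r$. Take a maximal $K\subseteq J$ with $G_K$ irreducible and positive definite. Let $W$ be spanned by $\ker C$ and the $d_k$, $k\in K$. By maximality, each $d_j$ with $j\in J$ either lies in $W$ or is $C$-orthogonal to $W$. No edge joins the two kinds, so all lie in $W$. Thus $|K|=r$. ∎

**Lemma 4.** *If $G$ is irreducible and positive definite of order $r$, then for each $j$ the number $s(j|S)$ takes at least $r$ values as $S$ varies.*

*Proof.* The case $r=1$ is clear. Let $r>1$ and $y=G^{-1}e_j$. Since $j$ has a neighbor, $y$ is not a multiple of $e_j$. Among the indices $k\ne j$ with $y_k\ne0$, take one farthest from $j$ in the graph.

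The matrix $H$ obtained by deleting $k$ is irreducible. For otherwise it has a component $Q$ not containing $j$, and the rows of $Gy=e_j$ in $Q$ read $G_Qy_Q=-G_{Qk}y_k\neq0$. Then $y_Q\ne0$, although every index of $Q$ is farther from $j$ than $k$ is.

Now

$$(G^{-1})_{jj}-(H^{-1})_{jj}=y_k^2/(G^{-1})_{kk}>0 .$$

So the value $1/(G^{-1})_{jj}$ of $s(j|S)$ is smaller than all the values arising from $H$. By induction there are at least $r-1$ of those. ∎

**5. A denominator theorem for quadratic programs.**

**Theorem (Denominator).** *Let $C$ and $A$ be integer matrices, with $C$ symmetric and positive semi-definite.*

*(i) If $N$ is a positive integer and $N\gamma(b,p)$ is an integer for all admissible data, then*

$$\kappa\mid 2N,\qquad \sigma\le N,\qquad r\le\tau(N^2). \tag{5.1}$$

*(ii) Conversely, for all admissible data Problems I and II have solutions whose components are multiples of $1/N$, where*

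$$N=\kappa^2\operatorname{lcm}(1,\dots,\Delta),\qquad \Delta=\max(1,\kappa^2\sigma)^r .$$

*(iii) There is a function $\Phi$, independent of the program, such that $r\le\Phi(h)$ whenever the denominators of $\gamma(b,p)$, over all admissible data, involve at most $h$ primes in total.*

By (4.1), the hypothesis of (i) holds if both problems always have solutions with denominator $N$. It holds with $N^2$ in place of $N$ if one of them does. Consequently, *the solutions of a family of programs can be given a common denominator if and only if $\kappa$, $\sigma$ and $r$ are bounded on the family.*

*Proof.* (A) Assume the hypothesis of (i). By Lemma 2, every $2Nd_j$ is integral, so $\kappa\mid2N$. Also $Ns(j|S)$ and $N/s(j|S)$ are positive integers whose product is $N^2$. Taking $S$ empty gives $\sigma\le N$. By Lemmas 3 and 4, the numbers $Ns(j|S)$ include $r$ distinct divisors of $N^2$. This proves (i).

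(B) Apply Lemma 1 to each block separately, so that $|S|\le r$. The matrix $\kappa^2G_S$ is integral and positive definite. By Hadamard's inequality its determinant $\delta$ is at most $\Delta$. Write (4.2) as

$$x=x_0-(\kappa D)(\kappa^2G_S)^{-1}(\kappa D)'(Cx_0+p).$$

Since $\kappa x_0$ is integral, so are $\kappa\delta x$ and $\kappa^2\delta v$. This proves (ii).

(C) In proving (iii), suppose $r\geq 1$ and that $2$ is among the $h$ primes; this raises $h$ by at most one. Let $R$ be the ring generated by their reciprocals, and let $G$ now denote the submatrix given by Lemma 3. By Lemma 2 its entries lie in $R$, and every $s(j|S)$ is a unit of $R$. Hence every principal minor is a unit.

For distinct $i,j\notin S$, let $H$ be the Schur complement of $G_S$ in $G$, and put

$$\rho(i,j|S)=\frac{H_{ij}}{\sqrt{H_{ii}H_{jj}}}.$$

Here $H_{ij}\in R$, while $H_{ii}=s(i|S)$, $H_{jj}=s(j|S)$ and

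$$1-\rho^2=s(j|S\cup i)/s(j|S)$$

are units. Thus $\rho$ lies in $R[\sqrt k]$, where $k$ is one of the $2^h$ square-free products of the primes. The numbers $(1+\rho)/2$ and $(1-\rho)/2$ are units of this ring, since their product is a unit, and their sum is $1$.

By the $S$-unit form of Dirichlet's theorem, the unit group of $R[\sqrt k]$ is finitely generated of rank at most $2h+1$. By the theorem of Beukers and Schlickewei [12], the number of solutions of $X+Y=1$ in a finitely generated subgroup of $(\mathbb C^*)^2$ is bounded by a function of its rank alone. Therefore the numbers $\rho(i,j|S)$ take at most $M$ values in all, where $M$ depends only on $h$.

Two consequences follow. First, suppose that an irreducible principal submatrix of order $t$ has an index $i$ whose only neighbor in it is $j$. For $S$ within this submatrix,

$$\rho(i,j|S)^2=\frac{G_{ij}^2}{G_{ii}\,s(j|S)} .$$

By Lemma 4, applied after deleting $i$, this takes at least $t-1$ values. So $t\le M+1$. In particular, induced paths and induced stars in the graph of $G$ have at most $M+1$ vertices.

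Second, suppose that $\rho(i,j|\emptyset)$ has the same value $\alpha\ne0$ for all pairs in a set of $t$ indices. For $i$, $j$ and $S$ within this set, elimination gives

$$\rho(i,j|S)=\frac{\alpha}{1+|S|\alpha}.$$

This takes $t-1$ values, and again $t\le M+1$.

Now color the pairs of neighbors of any one index by the value of $\rho(i,j|\emptyset)$. At most $M$ colors are used. No $M+2$ neighbors have all their pairs of one color: the color zero is excluded by the first consequence and the others by the second. By Ramsey's theorem, the degrees in the graph of $G$ are bounded in terms of $M$. The graph is connected, and its diameter is at most $M$ because shortest paths are induced. Its order $r$ is therefore bounded in terms of $h$. This proves (iii). ∎

The condition on $r$ does not follow from those on $\kappa$ and $\sigma$. Consider

$$\text{Minimize: }\tfrac12\sum_{j=1}^r x_j^2+p'x\quad\text{subject to }\sum_{j=1}^r x_j\ge b,\ x\ge0. \tag{5.2}$$

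This is a single block of rank $r$ with $\kappa=1$ and $\sigma\le2$. Its solution is $x_j=\max(0,v-p_j)$. One may take either $v=0$ or $v=(b+\sum_Jp_j)/|J|$, where $J$ is the support of $x$. So $\operatorname{lcm}(1,\dots,r)$ is a common denominator.

On the other hand, $\log\tau(k)=O(\log k/\log\log k)$. For large $r$, the least common denominator attainable by a block of rank $r$ thus lies between

$$r^{c\log\log r}\quad\text{and}\quad e^{(1+o(1))r},$$

for some constant $c>0$. The gap between these bounds is not closed here.

**6. Integer and dyadic solutions.** In two cases the programs can be written down.

**Theorem (Structure).** *Let $C$ and $A$ be as in Sec. 5, and let $R$ be the ring of integers or of dyadic numbers. The following are equivalent.*

*(i) For all admissible data, Problem I has a solution with components in $R$.*

*(ii) The same is true of Problem II.*

*(iii) The matrices $C,A$ of each block have one of the following forms, where $\lambda$ is a positive unit of $R$.*

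- *Form 1: $C=\lambda cc'$, possibly with $c=0$, and $A$ with the row $c'$ appended is $R$-unimodular.*
- *Form 2, in the dyadic case only: $C=\lambda(c_1c_1'+c_2c_2')$, and $A$ with the rows $c_1'$, $c_2'$, $c_1'+c_2'$, $c_1'-c_2'$ appended is $R$-unimodular.*

*Proof.* A single block may be assumed, since the data of the other blocks can be set to zero.

One observation is used in both directions. Let $A$ be $R$-unimodular, and consider a determinant formed from $t$ appended rows and $n-t$ independent rows $a_i'$. Complete the latter to a basis by a set $S$, and multiply by the matrix of directions. The determinant is then seen to equal, up to a unit, the $t\times t$ determinant of the products of the appended rows with the $d_j$, $j\in S$.

(A) Assume (i) or (ii). By (4.1), every value of $\gamma$ lies in $R$. It is shown first that $A$ is $R$-unimodular. In the dyadic case this follows from Lemma 2.

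In the integer case the argument of [7] can be adapted. Let $x$ be a vertex of (3.1) with $b$ integral. The cone generated by its tight rows contains arbitrarily large balls. Choose an integer $p$ such that $Cx+p$ and all the vectors $Cx+p+e_k$ are interior to this cone. Then $x$ is the only solution for $p$ and for each $p+e_k$, and under (i) it is integral. Under (ii), take integer dual solutions $(u,v)$ for $p$ and $(u^*,v^*)$ for $p+e_k$. Both have quadratic term $-\frac12x'Cx$, so subtracting the optimal values gives $x_k=b'(v^*-v)$, an integer. The Hoffman–Kruskal theorem now applies.

Thus all directions lie in $R^n$. By Lemma 2, each $d'Cd$ is zero or a unit.

(B) In the integer case, (5.1) with $N=1$ gives $r\le1$. In the dyadic case, let $G$ be the submatrix of Lemma 3. Its principal minors are powers of two, by Lemma 2. If $G_{ij}\ne0$ and $i\neq j$, write $G_{ii}G_{jj}=2^\alpha$ and $G_{ii}G_{jj}-G_{ij}^2=2^\beta$. Then

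$$G_{ij}^2=2^\beta(2^{\alpha-\beta}-1).$$

The odd factor must be a perfect square, and reduction modulo $4$ gives $\alpha-\beta=1$. Hence every $\rho(i,j|\emptyset)^2$ is $0$ or $\frac12$.

If $r\ge3$, take an irreducible principal submatrix of order three and divide its determinant by the product of its diagonal entries. The quotient is positive and rational. But it equals $0$ if the graph is a path, and $-\frac12\pm\frac1{\sqrt2}$ if it is a triangle. Therefore $r\le2$.

(C) If $r=0$, take $c=0$. If $r=1$, take a direction $d_1$ with $Cd_1\ne0$, and put $c=Cd_1$ and $\lambda=1/(d_1'Cd_1)$. Then $C=\lambda cc'$. For every direction $d$, the number $\lambda(c'd)^2$ is zero or a unit, and hence so is $c'd$. By the observation, the block has Form 1.

If $r=2$, Lemma 3 and (B) give directions $d_1,d_2$ with $2G_{12}^2=G_{11}G_{22}>0$. The dyadic vector $w=(G_{11}/G_{12})d_2-d_1$ satisfies $d_1'Cw=0$ and $w'Cw=G_{11}$. So

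$$C=\lambda(c_1c_1'+c_2c_2'),\qquad c_1=Cd_1,\quad c_2=Cw,\quad\lambda=1/G_{11}.$$

For every direction $d$, the sum $(c_1'd)^2+(c_2'd)^2$ is zero or a power of two. The sum of the squares of two integers, not both even, is not divisible by $4$. Consequently

$$(c_1'd,\ c_2'd)\ \text{ is a power of two times a vector with components }0,\pm1. \tag{6.1}$$

The $t\times t$ determinants in the observation are then zero or units for $t=1,2$, and they vanish for $t>2$. The block has Form 2.

(D) Conversely, assume (iii). All directions lie in $R^n$, so by Lemma 1 it suffices to show that every positive definite $G_S$ has a unit determinant. In Form 1, a non-empty such $G_S$ is a single entry $\lambda(c'd)^2$, which is a unit by the observation.

In Form 2, the numbers $c_1'd$ and $c_2'd$, their sum and their difference are all zero or units. Since $2^k+1$ is a power of two only for $k=0$, (6.1) holds. If $|S|=1$, it follows that $G_S$ is a unit. If $|S|=2$, then $\det G_S$ is $\lambda^2$ times the square of the determinant of two vectors (6.1), and again is a unit. ∎

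Both rank bounds are attained by (5.2), with $r=1$ and $r=2$. In the integer case $\lambda=1$, and $c$ can be read from $C$. Condition (iii) then amounts to one test of total unimodularity for each block, which takes polynomial time [13, Chap. 20].

**7. Other classes of problems.** When $b$ is held fixed, there is a quadratic counterpart of the Edmonds–Giles theorem [7].

**Theorem (Fixed right-hand side).** *Let $C$ and $A$ be as in Sec. 5, let $b$ be integral, and let the polyhedron $P$ defined by (3.1) be non-empty.*

*(i) Problem I has an integer solution for every admissible $p$ if and only if the vertices of $P$ are integral and $d'Cd\le1$ for the primitive integer vector $d$ along each edge of $P$, bounded or not.*

*(ii) If Problem II has an integer solution for every admissible $p$, so has Problem I.*

*Proof.* Suppose that one of the two problems always has an integer solution. Then $\gamma$ is always an integer. The vertices are integral by part (A) of the last proof, whose vertex argument did not vary $b$.

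Let an edge leave the vertex $x_0$ along the primitive vector $d$, with $k=d'Cd\ge1$. The point $x=x_0+d/k$ lies on this edge. Choose an integer $p$ with $d'(Cx_0+p)=-1$. Then $d'(Cx+p)=0$, so $Cx+p$ is a combination of the rows tight on the edge. Adding large integer multiples of these rows to $p$ makes $x$ optimal and does not change $d'p$. Now $\gamma=2f(x_0)-1/k$, and so $k=1$.

It remains to show that the conditions in (i) are sufficient. Take $x$ as in Lemma 1, and let $F$ be the smallest face containing it. As shown there, $C$ is positive definite on the subspace parallel to $F$, and $Cx+p$ is orthogonal to this subspace. The subspace has a basis of primitive vectors $w_i$ along edges of $F$ at a vertex $x_0$. Each has $w_i'Cw_i=1$. For $i\ne j$, the integer $w_i'Cw_j$ has absolute value less than one, and so vanishes. Hence

$$x=x_0-\sum_i w_i\,w_i'(Cx_0+p),$$

which is integral. ∎

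The rank bounds also extend to Types II and III of [1].

*Type II* has the constraints $Ax\ge b$ alone. Suppose that $A$ has rank $n$, and let the $a_i'$ be just the rows of $A$. Taking the forms $a_i'x$ of one basis as variables gives a pair of rational matrices of Type I, from which the blocks and $r$ are defined. Lemma 3 applies to this pair, and Lemma 2 holds with the final substitution omitted. The three bounds $r\le\tau(N^2)$, $r\le\Phi(h)$, and $r\le2$ for dyadic $\gamma$ rest only on Lemmas 2–4. They therefore remain valid.

*Type III* has the constraints $Ax=b$, $x\ge0$. Let the columns of $Z$ be a basis of the lattice of integer solutions of $Ax=0$. For an integer vector $x_0$, put $b=Ax_0$ and $x=x_0+Zy$. The result is a Type II problem with quadratic matrix $Z'CZ$, constraints $Zy\ge-x_0$, and linear term $Z'(Cx_0+p)$. Its right-hand side and linear term are arbitrary integer vectors, and $\gamma$ changes only by the integer $2f(x_0)$. The three bounds thus hold for the blocks of this reduced problem.

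*Type IV* has only the equations $Ax=b$. For it no such bound exists, as the next section shows.

**8. An application to electrical networks.** Consider a 2-connected network with incidence matrix $A$ and $r$ independent loops. Branch $j$ contains a positive integer resistance $C_{jj}$ and a voltage source $-p_j$, and currents $b$ are injected at the nodes. The branch currents solve a Type IV problem with diagonal $C$, and the node potentials are the dual variables $v$. If an ideal diode is placed in each branch, in either direction, the problem is of Type III [14].

Take for $Z$ the fundamental loops of a spanning tree. The graph of the reduced problem joins each chord to the tree branches of its loop. It is connected because the network is 2-connected [10, Chap. 4]. So there is a single block, of rank $r$. If the currents of the diode network are multiples of $1/N$ for all admissible sources, then $N^2\gamma$ is always an integer, and

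$$r\le\tau(N^4).$$

Moreover, the number of primes occurring in the denominators of the currents tends to infinity with $r$, whatever the resistances and the layout.

Without diodes the behavior can be quite different. Place two nodes on each of the levels $0,1,\dots,l$, where $l\geq1$, and join every two nodes on consecutive levels by a unit resistor. This network is 2-connected, with $r=2l-1$. The potentials satisfy $AA'v=b+Ap$, whose right side is an integer combination of the columns of $A$. It is therefore enough to consider a unit current entering at one end of a branch and leaving at the other.

Such an injection is a sum of patterns of two kinds. In the first, a current $\frac12$ enters at each node of one level and leaves at each node of an adjacent level. The potential then drops by $\frac14$ between these levels and is constant on either side. In the second, a current $\frac12$ enters at one node of a level and leaves at the other. These two nodes have potentials $\pm\frac18$, or $\pm\frac14$ on an end level, and all other nodes have potential zero.

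All potential differences, and hence all the currents $x=A'v-p$, are thus multiples of $\frac18$ for every $l$. Once the diodes are inserted, no finite set of primes suffices for this family of networks.
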